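\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\h}[1]{\widehat{\mathbf{#1}}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Determining the Dimension and Structure of the Correlated Subspace
Without Transitivity or Eigenvalue Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $P$ data sets are invertible linear mixtures of $n$ white signal
components each, with diagonal signal cross-covariance matrices. Hasija,
Lameiro, Marrinan and Schreier showed that the number $d$ of correlated groups
of components equals the number of eigenvalues of the coherence matrix that
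exceed one, provided that the correlations are transitive, positive and large
enough. We find the best threshold for their theorem. We then transform the
coherence matrix so that its eigenvalues give $d$ and the complete correlation
structure with none of these three conditions. For Gaussian data whose nonzero
correlations have modulus at least a known $\rho$, a polynomial-time estimator
recovers the structure with high probability from $nD/\rho^2$ samples, up to
logarithmic factors. Here $D$ bounds the diameters of the correlation graphs.
For $n\ge3$ and $\rho\le1/8$, order $nD/\rho^2$ samples are necessary even to
determine $d$.
\end{abstract}

\section{Introduction}

Canonical correlation analysis and its multiset extensions \cite{kettenring}
look for components that are shared between data sets. With two data sets, the
number of shared components is the rank of a cross-covariance matrix. With
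more, each component has its own pattern of correlated pairs of data sets.
Model selection then means finding all of these patterns, although every data
set is observed through a different unknown mixing matrix.

Hasija, Lameiro, Marrinan and Schreier \cite{hasija} approached this problem
through the composite coherence matrix $\m C$. Their main theorem
\cite[Theorem~1]{hasija} says that $\m C$ has one eigenvalue greater than one
for each correlated group of components. It treats positive, transitive
correlations, and in a group of $k\ge4$ data sets it requires every coefficient
to exceed $(1-1/k)^2$, a bound taken from \cite{charles}. If these eigenvalues
are also simple, their eigenvectors identify the members of the groups
\cite[Theorem~2]{hasija}. Both theorems concern the population matrix, and
bootstrap tests are used for samples.

Later work has developed the statistical side. G\"olz et al.\ \cite{golz} test
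the eigenvectors with local false discovery rates, and retain transitivity.
Lehmann et al.\ \cite{lehmann} apply bootstrap tests after separating the
sources by independent vector analysis. Uniqueness of such separations is
studied in \cite{anderson,lahat}. In a related model, Han, Matthes and Shen
\cite{han} intersect the pairwise correlated subspaces and obtain finite-sample
bounds for the subspace that is correlated across all data sets. To our
knowledge, the number of samples needed to recover the complete structure in
the model of \cite{hasija} has not been determined.

We keep that model, including its diagonal cross-covariance matrices, and prove
the following.
\begin{itemize}
\item For positive transitive correlations, the threshold $(1-1/k)^2$ can be
lowered to $1-2/k$ for even $k$ and to $\sqrt{(k-3)/(k+1)}$ for odd $k$. It
need only hold for the \emph{ratio} of the smallest to the largest coefficient
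of the group. These values are best possible (Theorem~\ref{th:sharp}).
\item An explicit transform of $\m C$, of the same size, has exactly $d$
eigenvalues greater than one in \emph{every} instance of the model. These
eigenvalues list all correlated pairs. No condition is placed on transitivity,
signs, magnitudes or multiplicities (Theorem~\ref{th:main}).
\item For Gaussian data with a known lower bound $\rho$ on the moduli of the
nonzero correlations, the structure can be recovered in polynomial time from
$nD/\rho^2$ samples, up to logarithmic factors, where $D$ bounds the diameters
of the groups (Theorem~\ref{th:upper}). For $n\ge3$ and $\rho\le1/8$, this is
minimax optimal up to those factors (Theorem~\ref{th:lower}).
\end{itemize}
In particular, in the transitive setting of \cite{hasija} we have $D=1$, and
the sample size grows at most logarithmically with the number of data sets.

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:pop} proves
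the population results. Section~\ref{sec:est} presents the estimator and
Section~\ref{sec:lower} the lower bound. Two lemmas are proved in the
appendices.

\section{Problem Formulation}\label{sec:problem}

There are $P\ge2$ real data vectors
\begin{equation}\label{eq:model}
\m x_p=\m A_p\m s_p,\qquad p=1,\dots,P,
\end{equation}
with unknown invertible $\m A_p\in\mathbb R^{n\times n}$. Write
$\m S_{pq}=\EE[\m s_p\m s_q^T]$. Two assumptions of \cite{hasija} hold
throughout:
\begin{itemize}
\item $\EE[\m s_p]=\m0$ and $\m S_{pp}=\m I$;
\item $\m S_{pq}=\diag(\rho^{(1)}_{pq},\dots,\rho^{(n)}_{pq})$ for $p\ne q$.
\end{itemize}
Let $\m R^{(i)}$ be the $P\times P$ covariance matrix of the components with
index $i$. Let $G^{(i)}$ be the graph on $\{1,\dots,P\}$ in which $pq$ is an
edge when $\rho^{(i)}_{pq}\neq0$. A \emph{group} is a connected component of
some $G^{(i)}$ with at least two vertices. The \emph{correlation structure} is
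the multiset of all groups, regarded as graphs with labeled vertices, and $d$
is its size. Transitivity means that every group is a complete graph.

If each index carries at most one group, which is the case proved in
\cite{hasija}, then $d$ is the model order defined there. In general one must
count groups rather than indices. Two groups on disjoint collections of data
sets can be given equal or different indices by permuting columns of the
$\m A_p$, and the data do not change.

With $\m R_{pq}=\EE[\m x_p\m x_q^T]$, the composite coherence matrix $\m C$ has
the blocks
\begin{equation}\label{eq:C}
\m C_{pq}=\m R_{pp}^{-1/2}\m R_{pq}\m R_{qq}^{-1/2}=\m F_p\m S_{pq}\m F_q^T,
\qquad \m F_p=(\m A_p\m A_p^T)^{-1/2}\m A_p .
\end{equation}
The $\m F_p$ are orthogonal. As observed in \cite{hasija}, $\m C$ is therefore
orthogonally similar to $\blkdiag(\m R^{(1)},\dots,\m R^{(n)})$. We write
$\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm.
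Constants $c,c_1,c_2$ and those implied by $O(\cdot)$ are positive and
absolute, and $c$ may change between occurrences.

\textbf{Example}: Take $n=1$ and $P=4$. Suppose that the only nonzero
coefficients are $\rho_{12}=\rho_{23}=\rho_{34}=1/2$. Then $d=1$, and $\m C$
has the eigenvalues $1\pm\cos(\pi/5)$ and $1\pm\cos(2\pi/5)$. If instead they
are $\rho_{12}=\cos(\pi/5)$ and $\rho_{34}=\cos(2\pi/5)$, the eigenvalues are
the same and $d=2$. So no rule based on the eigenvalues of $\m C$ alone gives
$d$ in general.

\section{Spectral Characterization of the Correlated Subspace}\label{sec:pop}

\subsection{Eigenvalues of $\m C$}

We first determine how far the threshold in \cite{hasija} can be lowered. For
$k\ge2$ put
\[
\epsilon_k=\sqrt{\Big(1-\frac1{\lfloor k/2\rfloor}\Big)
\Big(1-\frac1{\lceil k/2\rceil}\Big)}
=\begin{cases}1-2/k,&k\text{ even},\\
\sqrt{(k-3)/(k+1)},&k\text{ odd}.\end{cases}
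\]
Then $\epsilon_2=\epsilon_3=0$ and $\epsilon_k\le1-2/k<(1-1/k)^2$.

\begin{theorem}\label{th:sharp}
Assume that the correlations are transitive and that the nonzero coefficients
are positive. Assume that in each group of $k$ data sets, the smallest
coefficient is at least $\epsilon_k$ times the largest. Then $\m C$ has exactly
$d$ eigenvalues greater than one.

Conversely, let $k\ge4$ and $0\le\epsilon<\epsilon_k$. There is a model with
$n=d=1$, $P=k$ and all coefficients in $(\epsilon,1)$ for which $\m C$ is
positive definite and has at least two eigenvalues greater than one.
\end{theorem}

\begin{proof}
The matrix $\m C-\m I$ is similar to a direct sum of zeros and of one block per
group. Each block has zero diagonal, and its other entries are the coefficients
of the group. After division by its largest entry, it satisfies
Lemma~\ref{lem:hollow} in Appendix~\ref{app:hollow}. Hence it has exactly one
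positive eigenvalue.

For the converse, choose $\epsilon'<\epsilon_k$ and $0<t<1$ with
$t\epsilon'>\epsilon$. Split the data sets into two classes of sizes
$a=\lfloor k/2\rfloor$ and $b=\lceil k/2\rceil$, with indicator vectors $\m u$
and $\m v$. The correlation matrix
\[
\m C=(1-t)\m I+t\epsilon'\m1\m1^T+t(1-\epsilon')(\m u\m u^T+\m v\m v^T)
\]
is positive definite, and its coefficients are $t$ and $t\epsilon'$. On the
span of $\m u$ and $\m v$, the quadratic form of $\m C-\m I$ has the matrix
\[
t\begin{bmatrix}a(a-1)&\epsilon'ab\\ \epsilon'ab&b(b-1)\end{bmatrix},
\]
which is positive definite because $\epsilon'<\epsilon_k$.
\end{proof}

\subsection{Eigenvalues and eigenvectors of a transformed coherence matrix}

To remove the remaining assumptions, we discard the magnitudes of the
correlations and then complete each group along a spanning tree. Both steps can
be carried out without knowing the $\m F_p$.

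For $p\ne q$, obtain $\m U_{pq}$ from the singular value decomposition (SVD) of
$\m C_{pq}$ by replacing every nonzero singular value by one. Put
$\m E_{pq}=\m U_{pq}\m U_{pq}^T$. By \eqref{eq:C}, with $\sgn0=0$,
\begin{equation}\label{eq:UE}
\m U_{pq}=\m F_p\sgn(\m S_{pq})\m F_q^T,\qquad
\m E_{pq}=\m F_p\sgn(\m S_{pq})^2\m F_p^T .
\end{equation}
Thus $\m E_{pq}$ projects onto a pairwise correlated subspace, as in
\cite{han}.

Number the unordered pairs $pq$ by $\nu(pq)=1,\dots,\binom P2$. Start from
$\m W=\m I_{nP}$, and for each pair in turn perform the update
\begin{equation}\label{eq:update}
\m V=(\m I-\m W_{pq}\m W_{pq}^T)\m U_{pq},\qquad
\m W\leftarrow\m W+\m W_{\bullet p}\m V\m W_{q\bullet}
+\m W_{\bullet q}\m V^T\m W_{p\bullet}.
\end{equation}
Here $\m W_{\bullet p}$ and $\m W_{p\bullet}$ are the $p$th block column and
block row. The proof below shows that this runs Kruskal's spanning forest
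construction \cite{kruskal} on all the graphs $G^{(i)}$ at once. With the final
$\m W$, define
\[
\m K=\m\Omega\m W\m\Omega,\qquad
\m\Omega=\blkdiag(\m\Omega_1,\dots,\m\Omega_P),\qquad
\m\Omega_p=\Big(\sum_{q\ne p}2^{\nu(pq)-1}\m E_{pq}\Big)^{1/2}.
\]

\begin{theorem}\label{th:main}
The following statements hold for every model of Section~\ref{sec:problem}.
\begin{enumerate}
\item $\m W$ has exactly $d$ eigenvalues greater than one. They are the numbers
of data sets in the $d$ groups.
\item $\m K$ has exactly $d$ eigenvalues greater than one, and its other
eigenvalues are zero. Each group $G$ contributes the eigenvalue
$\lambda_G=\sum_{pq\in G}2^{\nu(pq)}$, where the sum runs over the edges of
$G$. The binary digits of the eigenvalues therefore give the complete
correlation structure.
\item Let $\m u=[\m u_1^T,\dots,\m u_P^T]^T$ be any eigenvector of $\m K$ for
$\lambda_G$, which may be a multiple eigenvalue. Then $\m u_p\ne\m0$ if and
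only if $p$ is a vertex of $G$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:UE}, the construction commutes with conjugation by
$\blkdiag(\m F_1,\dots,\m F_P)$. This conjugation preserves the eigenvalues and
the norms $\|\m u_p\|$, so we may take $\m F_p=\m I$. All $n\times n$ blocks
are then diagonal, and \eqref{eq:update} acts separately on the $P\times P$
matrix $\m W^{(i)}$ that belongs to each index $i$.

We claim that at every stage
\begin{equation}\label{eq:inv}
\m W^{(i)}=\sum_{\mathcal V}\m v_{\mathcal V}\m v_{\mathcal V}^T .
\end{equation}
Here $\mathcal V$ runs over the vertex sets of the connected components,
including isolated vertices, of the graph formed by the edges of $G^{(i)}$
processed so far. The vector $\m v_{\mathcal V}$ has entries $\pm1$ on
$\mathcal V$ and zeros elsewhere.

The claim holds at the start. Consider the next pair $pq$. If it is not an edge
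of $G^{(i)}$, the $i$th diagonal entry of $\m V$ is zero. The same is true if
$p$ and $q$ are already connected, because then $(W^{(i)}_{pq})^2=1$. In both
cases neither side of \eqref{eq:inv} changes. Otherwise $pq$ is an edge with
$p\in\mathcal V$ and $q\in\mathcal V'\ne\mathcal V$. Put
$\sigma=v_{\mathcal V}(p)\sgn(\rho^{(i)}_{pq})v_{\mathcal V'}(q)\in\{\pm1\}$.
The update adds
$\sigma(\m v_{\mathcal V}\m v_{\mathcal V'}^T+
\m v_{\mathcal V'}\m v_{\mathcal V}^T)$. This merges two terms of
\eqref{eq:inv} into one, with
$\m v_{\mathcal V\cup\mathcal V'}=\m v_{\mathcal V}+\sigma\m v_{\mathcal V'}$,
and proves the claim.

The vectors in \eqref{eq:inv} have disjoint supports. The nonzero eigenvalues
of $\m W^{(i)}$ are thus the numbers $|\mathcal V|$, which proves 1). Let
$\m\Omega^{(i)}$ be the diagonal matrix that $\m\Omega$ induces on index $i$.
The vectors $\m\Omega^{(i)}\m v_{\mathcal V}$ also have disjoint supports, and
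\[
\|\m\Omega^{(i)}\m v_{\mathcal V}\|^2
=\sum_{p\in\mathcal V}\ \sum_{q:\,pq\in G^{(i)}}2^{\nu(pq)-1}.
\]
This is zero for an isolated vertex. For a group $G$ each edge is counted
twice, so it equals $\lambda_G\ge2$. This proves 2).

Finally, $\lambda_G$ determines $G$. Its eigenspace is therefore spanned by one
vector $\m\Omega^{(i)}\m v_{\mathcal V}$ for each index $i$ at which $G$
occurs. Each of them is nonzero in exactly the data sets of $G$. Different
indices occupy different coordinates of $\m u_p$ and cannot cancel, which
proves 3).
\end{proof}

Theorem~\ref{th:main} gives the conclusions of both theorems of \cite{hasija},
with $\m K$ in place of $\m C$, under the model assumptions alone. It covers
cases in which individual components cannot be separated by second-order
statistics, such as $\m R^{(1)}=\m R^{(2)}$. The weights in $\m\Omega$ are
exponentially large, so $\m K$ itself is not suited to estimation. The next
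section extracts the same information from the $\m U_{pq}$ in a stable way.

\section{Determining the Correlation Structure from Samples}\label{sec:est}

For an integer $1\le D\le P-1$ and $0<\rho\le1$, let $\mathcal M(n,P,D,\rho)$
be the class of models \eqref{eq:model} in which the signals are jointly
Gaussian, every nonzero coefficient has modulus at least $\rho$, and every
group has diameter at most $D$. We observe $M$ independent joint samples.

Form $\h C_{pq}$ as in \eqref{eq:C} from the sample second moments
$\h R_{pq}$. Obtain $\h U_{pq}$ by replacing the singular values of
$\h C_{pq}$ that exceed $\rho/2$ by one and the others by zero. Put
$\h E_{pq}=\h U_{pq}\h U_{pq}^T$.

\subsection{Tests along paths}

Draw, once and independently of the data, a random set $\mathcal J$ of pairs
$(j,j')$ with $0\le j\le j'-2$ and $j'\le P-1$. Each pair is included
independently with probability $1/(j'-j)$.

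A \emph{probe} $\pi$ with root $r$ consists of a sequence $p_0=r,p_1,\dots,
p_\ell$ of distinct data sets ($\ell\ge0$), a data set $q\neq p_\ell$ and a bit
$\beta$. An index $i$ \emph{passes} $\pi$ if
\begin{enumerate}
\item[(a)] $p_jp_{j+1}\in G^{(i)}$ for $0\le j<\ell$;
\item[(b)] $p_jp_{j'}\notin G^{(i)}$ for all $(j,j')\in\mathcal J$ with
$j'\le\ell$;
\item[(c)] $p_\ell q\in G^{(i)}$ if $\beta=1$, and $p_\ell q\notin G^{(i)}$ if
$\beta=0$.
\end{enumerate}
Condition (b) is there for statistical reasons. It removes components that have
many correlations between nonadjacent data sets of the path. For such
components, the sampling errors along the path could add up coherently.

Define the product, taken from left to right with increasing indices,
\begin{equation}\label{eq:T}
\m T_\pi=\prod_{j=0}^{\ell-1}\bigg[\Big(\prod_{j'\le\ell:\,(j,j')\in\mathcal J}
(\m I-\m E_{p_jp_{j'}})\Big)\m U_{p_jp_{j+1}}\bigg]\cdot
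\big(\beta\m E_{p_\ell q}+(1-\beta)(\m I-\m E_{p_\ell q})\big).
\end{equation}
By \eqref{eq:UE}, $\m F_r^T\m T_\pi\m F_{p_\ell}$ is diagonal. Its $i$th entry
is $\pm1$ if $i$ passes $\pi$ and zero otherwise.

For a set $\Phi$ of probes with a common root, let $N(\Phi)$ be the number of
indices that pass all of them. Stack the matrices $\m I-\m T_\pi\m T_\pi^T$,
$\pi\in\Phi$, vertically into a matrix $\m B_\Phi$. The squared singular values
of $\m B_\Phi$ are the numbers of probes that the $n$ indices fail. Hence
$N(\Phi)$ singular values are zero and the others are at least one.

Define $\h T_\pi$ and $\h B_\Phi$ in the same way from the sample matrices. Let
$\widehat N(\Phi)$ be the number of singular values of $\h B_\Phi$ below $1/2$,
and put $\widehat N(\emptyset)=N(\emptyset)=n$.

\subsection{From counts to the correlation structure}

The error in $\h B_\Phi$ grows with $|\Phi|$, so each count should use few
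probes. We adapt the partial identification technique of Wigderson and
Yehudayoff \cite{wy}, in which unknown strings are extended one coordinate at a
time and candidates are isolated by repeated halving.

Call a path \emph{canonical} if it is the lexicographically first shortest path
from one vertex to another in some $G^{(i)}$; paths of length zero are
included. Call a probe canonical if its sequence $p_0,\dots,p_\ell$ is a
canonical path. There are at most $nP^2$ canonical paths and $2nP^3$ canonical
probes. They do not depend on $\mathcal J$ or on the samples.

\begin{lemma}\label{lem:comb}
For every $\mathcal J$, the correlation structure can be computed in polynomial
time from at most $2nP^4$ adaptively chosen counts $N(\Phi)$. Each set $\Phi$
consists of at most $\log_2(2n)$ canonical probes with a common root.
\end{lemma}

\begin{proof}
Fix a root $r$. A \emph{position} is a triple $(\ell,p,q)$ with
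$0\le\ell<P$ and $p\ne q$, and $\ell$ is its \emph{level}. Order the positions
lexicographically. The \emph{word} of index $i$ has a one at $(\ell,p,q)$ if
$\dist(r,p)=\ell$ in $G^{(i)}$ and $pq\in G^{(i)}$. It has a zero there
otherwise. The bits at levels below $\ell$ determine all edges at vertices of
distance less than $\ell$ from $r$. They therefore determine the vertices at
distance $\ell$ and all shortest paths from $r$ to them. The whole word
determines the connected component of $r$.

Suppose that we know the multiset of the $n$ prefixes that end just before the
position $\tau=(\ell,p,q)$. We show how to extend it through $\tau$. Extend
each distinct prefix by a zero. If the prefix implies $\dist(r,p)=\ell$, extend
it also by a one. This gives at most $2n$ \emph{candidates}, which include all
true extended prefixes. It remains to find their multiplicities $\mu(w)\ge0$.

We say that a candidate \emph{lists} $q'$ at $p'$ if it has a one at some
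position $(\ell',p',q')$. It \emph{passes} a probe if (a)--(c) hold with
``$p'q'\in G^{(i)}$'' read as ``$q'$ is listed at $p'$''. Call a probe
$(p_0,\dots,p_{\ell'};q';\beta)$ with root $r$ \emph{available} if
$(\ell',p_{\ell'},q')\le\tau$.

An index passes an available probe if and only if its extended prefix does.
Indeed, if the index violates (a), so does its prefix, because listed pairs are
edges. If the index satisfies (a), then $\dist(r,p_j)\le j$ for all $j$. Every
pair examined in (a)--(c) is then recorded at a position no later than $\tau$.

Let $\mathcal S$ be any set of at least two candidates, and let $(\ell',p',q')$
be the first position at which they do not all agree. They agree at all levels
below $\ell'$, and one of them has a one at this position. So they all imply
$\dist(r,p')=\ell'$, and they give the same canonical path $\gamma$ from $r$ to
$p'$. A shortest path has no edges between nonconsecutive vertices. Thus all
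members of $\mathcal S$ satisfy (a) and (b) for the available probe
$(\gamma;q';\beta)$, and a member passes it exactly when its bit at
$(\ell',p',q')$ equals $\beta$. Choose $\beta$ to be a least frequent value of
this bit. The members that pass form a nonempty set of size at most
$|\mathcal S|/2$. Repeating this step yields at most $\log_2(2n)$ probes such
that exactly one member of $\mathcal S$ passes all of them.

Apply this to the set of all candidates, remove the isolated candidate, and
continue. We obtain an ordering $w_1,w_2,\dots$ of the candidates and sets
$\Phi_1,\Phi_2,\dots$ such that $w_j$ passes all of $\Phi_j$ and no later
candidate does. Therefore
\begin{equation}\label{eq:tri}
\mu(w_j)=N(\Phi_j)-\sum_{j'<j:\ w_{j'}\text{ passes }\Phi_j}\mu(w_{j'}),
\end{equation}
which determines the multiplicities in order.

There are $P$ roots and fewer than $P^3$ positions. Reporting each group only
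when the root is its smallest vertex gives the structure with the correct
multiplicities.
\end{proof}

\medskip\noindent\textbf{Algorithm 1} (input: the samples and $\rho$).
\begin{enumerate}
\item Compute all $\h U_{pq}$ and $\h E_{pq}$, and draw $\mathcal J$.
\item For each root, start from $n$ copies of the empty word and run the
procedure of Lemma~\ref{lem:comb} with $\widehat N$ in place of $N$. Declare
failure if a step cannot be carried out, or if \eqref{eq:tri} does not give
nonnegative numbers with sum $n$.
\item Return the groups found and their number $\hat d$.
\end{enumerate}
\medskip
The algorithm uses polynomially many arithmetic operations and SVDs of matrices
of polynomial size. It does not need to know $D$.

\subsection{A sufficient number of samples}

\begin{theorem}\label{th:upper}
Let $0<\alpha\le1/2$ and $\Lambda=\ln(nP/\alpha)$. There is an absolute
constant $c_1$ such that, if
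\begin{equation}\label{eq:M}
M\ge c_1\,\frac{D(n+\Lambda)\Lambda^3}{\rho^2},
\end{equation}
then for every model in $\mathcal M(n,P,D,\rho)$, Algorithm~1 returns $d$ and
the complete correlation structure with probability at least $1-\alpha$. For
$D=1$, the factor $\Lambda^3$ can be replaced by $\ln(2n)$.
\end{theorem}

Adding up the errors of the factors in \eqref{eq:T} would lead to a sample size
quadratic in $D$. The linear dependence comes from the next lemma, whose proof
in Appendix~\ref{app:prod} shows that these dependent errors largely cancel.

\begin{lemma}\label{lem:prod}
Under the assumptions of Theorem~\ref{th:upper}, the following holds with
probability at least $1-\alpha$. There are orthogonal matrices
$\h F_1,\dots,\h F_P$ such that every canonical probe $\pi$, with path
$p_0,\dots,p_\ell$, satisfies
\[
\big\|\h F_{p_0}^T\h T_\pi\h F_{p_\ell}-\m F_{p_0}^T\m T_\pi\m F_{p_\ell}\big\|
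\le\frac1{5\sqrt{\log_2(2n)}}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Work on the event of Lemma~\ref{lem:prod}. Let $\Phi$ consist of at most
$\log_2(2n)$ canonical probes with root $r$. Conjugate each block of
$\h B_\Phi$ by $\h F_r$ and each block of $\m B_\Phi$ by $\m F_r$. This does
not change the singular values. Since $\m T_\pi$ and $\h T_\pi$ are
contractions, corresponding blocks now differ in norm by at most twice the
bound of the lemma. The stacked matrices thus differ by at most $2/5$. By
Weyl's inequality for singular values, $\widehat N(\Phi)=N(\Phi)$. This holds
for all such $\Phi$ simultaneously, so Algorithm~1 follows the procedure of
Lemma~\ref{lem:comb} without error.
\end{proof}

\section{A Necessary Number of Samples}\label{sec:lower}

The factor $D$ in \eqref{eq:M} cannot be avoided. A rotation that is spread
over a long path changes the distribution very little, but it can change how
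the ends of the path are connected.

\begin{theorem}\label{th:lower}
There is an absolute constant $c_2>0$ with the following property. Let $n\ge3$,
$1\le D\le P-1$, $0<\rho\le1/8$ and $M\le c_2nD/\rho^2$. Then every estimator
of $d$ is wrong with probability at least $1/4$ for some model in
$\mathcal M(n,P,D,\rho)$. The model can be chosen so that all nonzero
coefficients equal $\rho$ and each index carries at most one group.
\end{theorem}

\begin{proof}
We use the standard comparison of one distribution with a mixture through the
$\chi^2$ divergence \cite[Ch.~2]{tsybakov}. Let $m=\lfloor n/3\rfloor$. Let
$\m P_1$ and $\m P_2$ project onto two disjoint sets of $m$ coordinates of
$\mathbb R^n$. For $j=1,2$, let $\m z_j$ be a unit vector in the range of
$\m P_j$ whose $m$ entries are $\pm m^{-1/2}$, with all signs independent and
uniform. Write $z=(\m z_1,\m z_2)$. We construct covariance matrices $\m C_0$
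and $\m C_z$ with identity diagonal blocks. Off-diagonal blocks that are not
specified, directly or by symmetry, are zero.

\underline{Case 1 ($D\le4$)}: Let $\m C_0=\m I$, and let the $(1,2)$ block of
$\m C_z$ be $\rho\,\m z_1\m z_1^T$. These models have $d=0$ and $d=1$.

\underline{Case 2 ($D\ge5$)}: Put $L=\lfloor(D-1)/2\rfloor$. Then
$L-1\ge D/6$ and $2L+2\le P$. Choose distinct data sets
$r,r',p_1,\dots,p_L,q_1,\dots,q_L$. In both matrices, the blocks at $(r,p_1)$,
$(r,q_1)$, $(p_L,r')$ and $(q_L,r')$ equal $\rho\m P_1$. For $1\le j<L$, the
blocks at $(p_j,p_{j+1})$ and $(q_j,q_{j+1})$ equal
\[
\rho(\m P_1+\m P_2)\ \text{ in }\m C_0,\qquad
\rho(\m P_1+\m P_2)\m O^T\ \text{ in }\m C_z .
\]
Here $\m O$ rotates the plane of $\m z_1,\m z_2$ by the angle
$\theta=\pi/(2L-2)$ and fixes its orthogonal complement.

The groups of $\m C_0$ are $m$ cycles of diameter $L+1$ and $2m$ paths on $L$
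vertices, so $d=3m$. For $\m C_z$, choose an orthogonal $\m F$ that
diagonalizes $\m P_1$ and $\m P_2$ and has $\m z_1,\m z_2$ among its columns.
Use the mixing matrices $\m F$ at $r$, $\m O^{j-1}\m F$ at $p_j$ and $q_j$, and
$\m O^{L-1}\m F$ at $r'$. The matrix $\m O$ commutes with $\m P_1+\m P_2$, and
$\m O^{L-1}$ exchanges the lines through $\m z_1$ and $\m z_2$. All signal
cross-covariances are therefore diagonal. The structure is that of $\m C_0$,
except that the two edges at $r'$ move from the index of $\m z_1$ to the index
of $\m z_2$. One cycle and two paths become two paths of diameter $2L\le D$, so
$d=3m-1$.

In both cases, each block row has at most two nonzero off-diagonal blocks, each
of norm at most $\rho$. Hence $\m C_0,\m C_z\succeq\frac34\m I$, and the models
belong to $\mathcal M(n,P,D,\rho)$. Since $d\le n$, we can give the groups
distinct indices by permuting the components within each data set.

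Let $\m J_z=\m I_P\otimes[\m z_1,\m z_2]$, which has orthonormal columns. The
difference $\m C_z-\m C_0$ is supported on the range of $\m J_z$, and this
range is invariant under $\m C_0$. In the basis $\m J_z$, neither restriction
depends on $z$. Thus
\[
\m C_0^{-1/2}(\m C_z-\m C_0)\m C_0^{-1/2}=\m J_z\m B\m J_z^T
\]
for a fixed symmetric $\m B$. In Case~2, the difference has $4(L-1)$ nonzero
blocks, each equal to $\rho(\m O-\m I)$ or its transpose. Its spectral norm is
at most $2\sqrt2\rho$, and its squared Frobenius norm is at most
$8(L-1)\rho^2\theta^2$. In both cases we obtain
\[
\|\m B\|\le1/2,\qquad\|\m B\|_F^2\le c\rho^2/D .
\]

Let $f_0$ and $f_z$ be the Gaussian densities of one sample, and let $z'$ be an
independent copy of $z$. Put $\zeta_j=\m z_j^T\m z_j'$ and
$\m\Theta=\m J_z^T\m J_{z'}=\m I_P\otimes\diag(\zeta_1,\zeta_2)$. Gaussian
integration gives
\[
\int\frac{f_zf_{z'}}{f_0}=\det(\m I-\m B\m\Theta\m B\m\Theta)^{-1/2}
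\le\exp\big(\|\m B\|_F^2(\zeta_1^2+\zeta_2^2)\big).
\]
For the inequality, each eigenvalue $\lambda$ of $(\m B\m\Theta)^2$ has
$|\lambda|\le1/4$, so $|1-\lambda|\ge e^{-2|\lambda|}$. Also
$\sum|\lambda|\le\|\m B\m\Theta\|_F^2$ by Schur's inequality.

Put $\kappa=M\|\m B\|_F^2$. Since $m\ge n/5$, we have $\kappa\le m/4$ when
$c_2$ is small. The $\zeta_j$ are independent and satisfy
$\EE e^{t\zeta_j}\le e^{t^2/(2m)}$. With an independent standard normal $g$,
\[
\EE e^{\kappa\zeta_j^2}=\EE e^{\sqrt{2\kappa}\,g\zeta_j}
\le\EE e^{\kappa g^2/m}=(1-2\kappa/m)^{-1/2}\le\sqrt2 .
\]
The $\chi^2$ divergence of $\EE_zf_z^{\otimes M}$ from $f_0^{\otimes M}$ is
therefore at most $\EE e^{\kappa(\zeta_1^2+\zeta_2^2)}-1\le1$. Their total
variation distance is at most $1/2$. Since $d$ differs between the two
hypotheses, the two error probabilities of any estimator sum to at least $1/2$.
\end{proof}

\section{Conclusion}

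In the model of \cite{hasija}, the dimension and structure of the correlated
subspace can always be read from the eigenvalues of a transform of the
coherence matrix. For the coherence matrix itself and positive transitive
correlations, $\epsilon_k$ is the best threshold. For the Gaussian class
$\mathcal M(n,P,D,\rho)$ with $n\ge3$ and $\rho\le1/8$, the minimax sample size
is $nD/\rho^2$ up to logarithmic factors. We have not determined the exact
logarithmic factors, and we have not tested the estimator numerically.

\appendices

\section{Hollow Matrices with One Positive Eigenvalue}\label{app:hollow}

For even $k$, the next lemma can also be deduced from the theorem of Dekster
and Wilker \cite{dw} on edge lengths that always form a simplex. The following
direct proof covers every $k$.

\begin{lemma}\label{lem:hollow}
Let $\m H$ be a symmetric $k\times k$ matrix, $k\ge2$, with zero diagonal and
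positive off-diagonal entries in $[\epsilon_k,1]$. Then $\m H$ has exactly one
positive eigenvalue.
\end{lemma}

\begin{proof}
There is at least one, because $\m1^T\m H\m1>0$. If there were two, the form
$\m x^T\m H\m x$ would be positive definite on some plane. Split
$\m x=\m x^+-\m x^-$ into its positive and negative parts, and put
$g(\m y)=\|\m y\|_1^2-\|\m y\|_2^2\ge0$. The bounds on the entries give
\begin{equation}\label{eq:hollow}
\m x^T\m H\m x\le g(\m x^+)+g(\m x^-)-2\epsilon_k\|\m x^+\|_1\|\m x^-\|_1 .
\end{equation}
The function $g(\m x^+)-g(\m x^-)$ is continuous and odd, so it vanishes at
some unit vector $\m x$ of the plane. If $\m x^+$ or $\m x^-$ is zero, the
right side of \eqref{eq:hollow} is zero. Otherwise their supports have sizes
$a,b\ge1$ with $a+b\le k$. By the Cauchy--Schwarz inequality,
\[
g(\m x^+)+g(\m x^-)=2\sqrt{g(\m x^+)g(\m x^-)}
\le2\sqrt{(1-1/a)(1-1/b)}\,\|\m x^+\|_1\|\m x^-\|_1 .
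\]
The product $(1-1/a)(1-1/b)$ is nondecreasing in $a$ and $b$, and equals
$1-(k-1)/(ab)$ when $a+b=k$. It is therefore at most $\epsilon_k^2$. In both
cases $\m x^T\m H\m x\le0$, which is a contradiction.
\end{proof}

\section{Sampling Error Along a Path}\label{app:prod}

We prove Lemma~\ref{lem:prod}. Note that $\Lambda\ge\ln(2P)>1$ and
$\log_2(2n)\le2\Lambda$.

Let $\h S_{pq}$ be the sample second moments of the signals, and put
$\m\Delta_{pq}=\h S_{pq}-\m S_{pq}$. Since $M\ge n$, the matrices $\h S_{pp}$
are invertible almost surely. The matrices
$\h F_p=\h R_{pp}^{-1/2}\m A_p\h S_{pp}^{1/2}$ are orthogonal, and
\[
\h F_p^T\h C_{pq}\h F_q=\h S_{pp}^{-1/2}\h S_{pq}\h S_{qq}^{-1/2}.
\]
The interior orthogonal factors cancel in \eqref{eq:T}. It is therefore enough
to bound $\|\h T_\pi-\m T_\pi\|$ when all $\m A_p=\m I$, which we now assume.

\subsection{Properties of the random set}

With probability at least $1-2\alpha^4$, the set $\mathcal J$ has the following
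two properties.
\begin{enumerate}
\item[(J1)] It contains at most $6D\Lambda$ pairs with $j'\le D$.
\item[(J2)] Take any canonical path $p_0,\dots,p_\ell$, any index $i$ and any
set $\mathcal V\subseteq\{0,\dots,\ell\}$ of $h$ consecutive integers. Call
$(j,j')$ a \emph{chord} if $j,j'\in\mathcal V$, $j'\ge j+2$ and
$p_jp_{j'}\in G^{(i)}$. If no chord lies in $\mathcal J$, then there are at
most $4h\Lambda$ chords.
\end{enumerate}
Indeed, the number $X$ of pairs in (J1) is a sum of independent Bernoulli
variables with $\EE X\le D\ln D\le D\Lambda$. Hence $\EE e^X\le e^{2D\Lambda}$,
and (J1) fails with probability at most $e^{-4D\Lambda}\le\alpha^4$. In (J2),
each chord lies in $\mathcal J$ with probability at least $1/h$. If there are
more than $4h\Lambda$ chords, all are missed with probability at most
$e^{-4\Lambda}$. There are at most $n^2P^4$ choices of the path, the index and
$\mathcal V$, and $n^2P^4e^{-4\Lambda}\le\alpha^4$.

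From now on, $\mathcal J$ is fixed and has both properties.

\subsection{A concentration bound}

For indices $a,b$ and a $P\times P$ matrix $\m Q$, define the seminorm
$|\m Q|_{ab}=\|(\m R^{(a)})^{1/2}\m Q(\m R^{(b)})^{1/2}\|_F$. Let $\m Q^{ab}$,
$1\le a,b\le n$, be deterministic matrices with $|\m Q^{ab}|_{ab}\le\sigma$.
Let $\m Z$ be the $n\times n$ matrix with entries
\begin{equation}\label{eq:Z}
Z_{ab}=\sum_{p,q}Q^{ab}_{pq}\,(\m\Delta_{pq})_{ab}.
\end{equation}
Put $\eta=c\sqrt{(n+\Lambda)/M}$ with $c$ large. We claim that for
$M\ge n+\Lambda$,
\begin{equation}\label{eq:conc}
\Pr(\|\m Z\|>\sigma\eta)\le e^{-10\Lambda}.
\end{equation}

We use the Hanson--Wright inequality \cite{rv}: for a standard Gaussian vector
$\m g$ and a fixed square matrix $\m B$,
\[
\Pr(|\m g^T\m B\m g-\tr\m B|>t)\le
2\exp\big(-c\min\{t^2/\|\m B\|_F^2,\ t/\|\m B\|\}\big).
\]
Fix unit vectors $\m u,\m v\in\mathbb R^n$. Signal components with different
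indices are independent. So $\m u^T\m Z\m v$ has the law of
$\m g^T\m B\m g-\tr\m B$ with $\m B=M^{-1}\m I_M\otimes\m B_0$, where $\m B_0$
has the blocks $u_av_b(\m R^{(a)})^{1/2}\m Q^{ab}(\m R^{(b)})^{1/2}$. We have
$\|\m B_0\|_F\le\sigma$, so $\|\m B\|_F\le\sigma/\sqrt M$ and
$\|\m B\|\le\sigma/M$. Take $t=\sigma\eta/2$, and let $\m u,\m v$ range over a
$1/4$-net of the unit sphere with at most $9^n$ points. The norm $\|\m Z\|$ is
at most twice the maximum over the net, and a union bound gives
\eqref{eq:conc}.

If every $\m Q^{ab}$ has a single entry one at $(p,q)$, then $\sigma=1$ and
$\m Z=\m\Delta_{pq}$. We may therefore work on the event that
$\|\m\Delta_{pq}\|\le\eta$ for all $p,q$, including $p=q$. For large $c_1$, the
ratio $\eta/\rho$ is smaller than any prescribed absolute constant.

\subsection{Linearization of one factor}

Fix $p\ne q$. Expanding the inverse square roots gives, in spectral norm,
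\begin{equation}\label{eq:white}
\h C_{pq}=\m S_{pq}+\m X_{pq}+O(\eta^2),\qquad
\m X_{pq}=\m\Delta_{pq}-\tfrac12\m\Delta_{pp}\m S_{pq}
-\tfrac12\m S_{pq}\m\Delta_{qq}.
\end{equation}
Let $\mathcal H(\m X)=\left[\begin{smallmatrix}\m0&\m X\\ \m X^T&\m0
\end{smallmatrix}\right]$, and let $\Pi(\m X)$ be its spectral projection for
the interval $(\rho/2,\infty)$. The top block row of $2\Pi(\m S_{pq})$ is
$[\m E_{pq},\m U_{pq}]$, and that of $2\Pi(\h C_{pq})$ is
$[\h E_{pq},\h U_{pq}]$. The resolvent
\[
\m\Gamma(y)=\big(\mathcal H(\m S_{pq})-(\rho/2+\mathrm iy)\m I\big)^{-1},
\qquad y\in\mathbb R,
\]
has norm at most $(\rho^2/4+y^2)^{-1/2}$. For $\|\m X\|\le\rho/4$, the
corresponding resolvent of $\mathcal H(\m S_{pq}+\m X)$ obeys twice this bound.
The difference of the two spectral projections is $(2\pi)^{-1}$ times the
integral over $y$ of the difference of the resolvents. Applying the resolvent
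identity twice gives
\begin{equation}\label{eq:res}
\Pi(\m S_{pq}+\m X)=\Pi(\m S_{pq})+\mathcal L(\m X)+O(\|\m X\|^2/\rho^2),\qquad
\mathcal L(\m X)=-\frac1{2\pi}\int_{\mathbb R}
\m\Gamma(y)\mathcal H(\m X)\m\Gamma(y)\,dy ,
\end{equation}
and $\|\mathcal L(\m X)\|\le\|\m X\|/\rho$.

When the coordinates are grouped by index, $\m\Gamma(y)$ is block diagonal with
$2\times2$ blocks. So the entries of the $(a,b)$ block of $\mathcal L(\m X)$
are linear combinations of $X_{ab}$ and $X_{ba}$ with coefficients
$O(1/\rho)$. Note also that $(\m\Delta_{pq})_{ba}=(\m\Delta_{qp})_{ab}$.

Now let $\m Y$ be one of $\m U_{pq}$, $\m E_{pq}$ and $\m I-\m E_{pq}$, and let
$\h Y$ be its sample version. By \eqref{eq:white} and \eqref{eq:res},
\begin{equation}\label{eq:lin}
\h Y=\m Y+\m Z+O(\eta^2/\rho^2),\qquad\|\m Z\|=O(\eta/\rho),
\end{equation}
where $\m Z$ is a block of $\pm2\mathcal L(\m X_{pq})$. It has two properties.
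\begin{enumerate}
\item[(Z1)] $Z_{ab}$ is a linear combination of the four numbers
$(\m\Delta_{p'q'})_{ab}$ with $p',q'\in\{p,q\}$. The coefficients are
deterministic and $O(1/\rho)$.
\item[(Z2)] If $\m Y$ is $\m E_{pq}$ or $\m I-\m E_{pq}$, and
$Y_{aa}=Y_{bb}=1$, then $Z_{ab}=0$.
\end{enumerate}
For (Z2), observe that $\m Z$ is the derivative at $\m Y$ of a curve of
projections. Hence $\m Y\m Z+\m Z\m Y=\m Z$, and $2Z_{ab}=Z_{ab}$.

If $D=1$, every canonical probe has at most two factors in \eqref{eq:T}. Then
\eqref{eq:lin} gives $\|\h T_\pi-\m T_\pi\|=O(\eta/\rho)$, which proves the
lemma for $M\ge c_1(n+\Lambda)\ln(2n)/\rho^2$. We continue with general $D$.

\subsection{The first-order error of a product}

Fix a canonical probe and write \eqref{eq:T} as $\m Y_1\cdots\m Y_N$. Each
$\m Y_j$ is diagonal with entries in $\{0,\pm1\}$, and $\m Z_j$ denotes its
first-order term in \eqref{eq:lin}. We have $N\le P^2$, and (J1) gives
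$N\le D+1+6D\Lambda\le8D\Lambda$.

Let $I\subseteq\{1,\dots,N\}$ be an interval that contains $h_I$ factors of
type $\m U$. Let $\m Y_I$ and $\h Y_I$ be the ordered products over $I$, and
put
\[
\m Z_I=\sum_{j\in I}\Big(\prod_{j'\in I,\,j'<j}\m Y_{j'}\Big)\m Z_j
\Big(\prod_{j'\in I,\,j'>j}\m Y_{j'}\Big).
\]
We show that $\m Z_I$ has the form \eqref{eq:Z} with
\begin{equation}\label{eq:sigma}
\sigma=O\big(\sqrt{1+\Lambda h_I}\,/\rho\big).
\end{equation}

Fix $a$ and $b$. The $j$th term contributes $\pm(\m Z_j)_{ab}$ to
$(\m Z_I)_{ab}$ if all earlier factors in $I$ have a nonzero $(a,a)$ entry and
all later factors in $I$ have a nonzero $(b,b)$ entry. Otherwise it contributes
zero. The values of $j$ that meet these two conditions form an interval. If it
is empty, we take $\m Q^{ab}=\m0$. Otherwise call it $[j_0,j_1]$. By (Z1), the
terms $j_0$ and $j_1$ have coefficient matrices of seminorm $O(1/\rho)$.

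For $j_0<j<j_1$, both $(\m Y_j)_{aa}$ and $(\m Y_j)_{bb}$ are nonzero. By (Z2),
only the factors of type $\m U$ contribute in this range. If there are any,
they belong to consecutive edges $p_up_{u+1},\dots,p_{u+h-1}p_{u+h}$ of the
path, with $1\le h\le h_I$. By (Z1), their total coefficient matrix $\m Q$ is
supported on $p_u,\dots,p_{u+h}$. In this order it is tridiagonal with entries
$O(1/\rho)$, so $\|\m Q\|=O(1/\rho)$.

Put $\mathcal V=\{u+1,\dots,u+h\}$. Every factor $\m I-\m E_{p_vp_{v'}}$ with
$(v,v')\in\mathcal J$ and $v,v'\in\mathcal V$ lies between the first and the
last of these $h$ factors. Its $(a,a)$ and $(b,b)$ entries are thus nonzero. By
(J2), each of $G^{(a)}$ and $G^{(b)}$ has at most $4h\Lambda$ chords in
$\mathcal V$.

Let $\m R_*^{(a)}$ and $\m R_*^{(b)}$ be the principal submatrices on
$p_u,\dots,p_{u+h}$, and restrict $\m Q$ to the same coordinates. We count the
diagonal, the row and column of $p_u$, the remaining consecutive pairs and the
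chords. This shows that each submatrix has at most
\[
(h+1)+2h+2(h-1)+8h\Lambda\le13h\Lambda
\]
nonzero entries, all of modulus at most one. Consequently,
\[
|\m Q|_{ab}^2=\tr\big(\m R_*^{(a)}\m Q\m R_*^{(b)}\m Q^T\big)
\le\|\m Q\|^2\,\|\m R_*^{(a)}\|_F\,\|\m R_*^{(b)}\|_F=O(h\Lambda/\rho^2).
\]
Adding the two end terms proves \eqref{eq:sigma}.

\subsection{The remainder}

Halve $\{1,\dots,N\}$ repeatedly to obtain a balanced binary tree of intervals
whose leaves are singletons. It has fewer than $2N$ nodes and
$\lceil\log_2N\rceil+1\le3\Lambda$ levels. Apply \eqref{eq:conc} to $\m Z_I$
for every node of the tree of every canonical probe. Together with the bounds
on the $\m\Delta_{pq}$, these are at most $5nP^5$ events. The total failure
probability, including that of $\mathcal J$, is at most
$5nP^5e^{-10\Lambda}+2\alpha^4\le\alpha$.

Put $e_I=\|\h Y_I-\m Y_I-\m Z_I\|$ and $\delta=c\eta/\rho$ with $c$ large.
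Outside the failure event, \eqref{eq:lin} and \eqref{eq:sigma} give
$e_I\le\delta^2$ at every leaf and $\|\m Z_I\|^2\le\delta^2(1+\Lambda h_I)$ at
every node. On each level the $h_I$ sum to at most $D$. Therefore
\begin{equation}\label{eq:Sigma}
\Sigma:=N\delta^2+\sum_I\|\m Z_I\|^2\le\delta^2(3N+3D\Lambda^2)
\le27D\Lambda^2\delta^2\le\frac1{100\Lambda},
\end{equation}
where the last step is \eqref{eq:M} with $c_1$ large.

Let $I$ have the left and right children $I'$ and $I''$. Then
$\m Z_I=\m Z_{I'}\m Y_{I''}+\m Y_{I'}\m Z_{I''}$ and
\[
\h Y_I-\m Y_I=(\h Y_{I'}-\m Y_{I'})\m Y_{I''}+\m Y_{I'}(\h Y_{I''}-\m Y_{I''})
+(\h Y_{I'}-\m Y_{I'})(\h Y_{I''}-\m Y_{I''}).
\]
The population products are contractions, so
\begin{align}
e_I&\le e_{I'}+e_{I''}+(e_{I'}+\|\m Z_{I'}\|)(e_{I''}+\|\m Z_{I''}\|)\notag\\
&\le e_{I'}(1+e_{I'})+e_{I''}(1+e_{I''})+\|\m Z_{I'}\|^2+\|\m Z_{I''}\|^2 .
\label{eq:rec}
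\end{align}
Let $\Sigma_I\le\Sigma$ be $|I|\delta^2$ plus the sum of $\|\m Z_J\|^2$ over
the proper descendants $J$ of $I$. We claim that a node of height $t$ satisfies
\[
e_I\le\Big(1+\frac1{3\Lambda}\Big)^t\Sigma_I .
\]
This holds at the leaves. Since $t\le3\Lambda$, the claimed bound is at most
$3\Sigma\le1/(3\Lambda)$. So if it holds for both children of a node, then
$1+e_{I'}$ and $1+e_{I''}$ are at most $1+1/(3\Lambda)$, and \eqref{eq:rec}
gives it for the node. At the root, \eqref{eq:Sigma} now yields
\[
\|\h T_\pi-\m T_\pi\|\le\sqrt\Sigma+3\Sigma\le\frac{0.13}{\sqrt\Lambda}
\le\frac1{5\sqrt{\log_2(2n)}}.
\]
This completes the proof of Lemma~\ref{lem:prod}. \hfill$\square$

\end{document}
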